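\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Gw}{\Gamma_{\rm w}}
\newcommand{\Gb}{\Gamma_{\rm b}}

\title[Counting sources in elliptical noise]{Exact thresholds for counting a proportional number of sources in elliptical noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ observations of size $N$ made of $K$ Gaussian sources and an elliptical noise with arbitrarily heavy tails, where $K$, $N$ and $n$ are proportional. We find the source power from which the integer $K$ can be recovered without error. There is an explicit sharp threshold for white noise. There is a second one when the scatter matrix of the noise is completely unknown and no noise-only data are available. Above the threshold, $K$ is obtained by counting eigenvalues of an explicit weighted sample covariance matrix. Below it, models with $K$ and $K+1$ sources are mutually contiguous, so that no method is consistent. The eigenvalue gap of Maronna's M-estimator can miss the threshold by an arbitrarily large factor.
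\end{abstract}

\maketitle

\section{Introduction}
Most subspace methods of array processing take the number $K$ of sources as an input. In white Gaussian noise, this number is read from the eigenvalues of the sample covariance matrix. Silverstein and Combettes \cite{SC} studied this rule when $K$, the number $N$ of sensors and the number $n$ of observations are proportional. They found that the limiting spectrum splits into a noise part and a signal part once the sources are strong enough. Bai and Silverstein \cite{BS} proved that the signal part then holds exactly $K$ eigenvalues. When the noise is impulsive, the usual remedy is Maronna's robust scatter estimator \cite{Mar}. Couillet, Pascal and Silverstein \cite{CPS} showed that in high dimension it behaves like a weighted sample covariance matrix, and Couillet \cite{Cou} applied this to a fixed number of sources. Alouini and Kammoun \cite{AK} obtained such an equivalent when $K$ is proportional to $N$, with a view to inference on high-rank signals.

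These works describe one estimator. They leave open what can be inferred about a high-rank signal in elliptical noise, and whether Maronna's estimator achieves it. We answer both questions for the number of sources. In the model of \cite{AK}, we find the exact power above which $K$ can be recovered and below which no function of the data recovers it. We do the same when the noise has an arbitrary unknown scatter matrix. For Gaussian noise that problem has no solution, since signal and noise cannot be told apart. Fluctuations of the noise power make it solvable, and we determine how large they must be.

The closest earlier results concern a fixed number of sources. Onatski, Moreira and Hallin \cite{OMH} proved contiguity below the spectral threshold in white Gaussian noise. Dobriban \cite{Dob} optimized over linear spectral statistics for a general background spectrum. Hong, Fessler and Balzano \cite{HFB} found the best sample weights for principal component analysis with unequal noise powers. Unknown noise scatter has been handled with noise-only samples \cite{NS} or with a Toeplitz structure \cite{TJPO}. The idea of comparing two differently weighted scatter matrices comes from invariant coordinate selection in fixed dimension \cite{TCDO}.

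The main difficulty is the impossibility result. Both hypotheses are mixtures over a subspace of dimension proportional to $N$, so there is no simple null distribution under which to compute a second moment. We use instead an exact identity which replaces a score of size $\sqrt n$ by a series of cycle statistics of bounded size. Cycle statistics are known to govern likelihood ratios in fixed rank \cite{BM}. For the positive result we combine the spectral inclusion theorem of \cite{BBH}, a Fock space factorization in the spirit of Lehner \cite{Leh}, and a deformation argument as in \cite{BS}.

{\it Notations:} $\|\cdot\|$ is the spectral or Euclidean norm, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $X^*$ is the conjugate transpose of $X$. We write $F^X$ for the empirical spectral distribution of a Hermitian matrix $X$. Constants $C$ do not depend on $n$ and may change from line to line. Two sequences of laws are mutually contiguous if the same sequences of events have vanishing probability under both.

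\section{Assumptions and Main results}
We observe
\[
y_i=A_Ns_i+\sqrt{\tau_i}\,\Sigma_N^{1/2}w_i\in\mathbb C^N,\qquad i=1,\dots,n,
\]
where $A_N$ is an $N\times K$ matrix and $\Sigma_N$ is positive definite. Set $B_N=\Sigma_N^{-1/2}A_NA_N^*\Sigma_N^{-1/2}$.

\begin{assumption}\label{a:regime}
$N/n\to c\in(0,1)$ and $K/N\to\kappa\in(0,1)$.
\end{assumption}

\begin{assumption}\label{a:texture}
The textures $\tau_i$ are positive, and $\frac1n\sum_i\delta_{\tau_i}$ converges weakly to a probability measure $\nu$ on $(0,\infty)$ which is not a point mass.
\end{assumption}

\begin{assumption}\label{a:signal}
\begin{enumerate}[i)]
\item The vectors $s_i$ and $w_i$ are all independent, and $s_i\sim\CN(0,I_K)$. The $w_i$ are either all $\CN(0,I_N)$ or all uniform on the sphere of radius $\sqrt N$.
\item The $K$ largest eigenvalues of $B_N$ lie in a fixed interval $[\beta,\bar\beta]$, with $\beta>0$.
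\end{enumerate}
\end{assumption}

The textures are deterministic and may depend on $n$. Random textures independent of the $s_i$ and $w_i$ are covered by conditioning. No moment of $\nu$ is required. An estimator may use $\nu$, $\beta$ and $\bar\beta$, but not $\kappa$, $A_N$ or the $\tau_i$.

In the \emph{white problem}, $\Sigma_N=I_N$, as in \cite{AK}. In the \emph{blind problem}, $\Sigma_N$ is unknown and unrestricted. For $\alpha,z\in(0,1)$, define
\[
\pi_\alpha(t)=\frac{\alpha(t+\beta)}{t+\alpha\beta},\qquad
R(\alpha,z)=\frac{\int(\pi_\alpha(t)-z)^2\,\nu(dt)}{c\,[\kappa(1-z)^2+(1-\kappa)z^2]}.
\]
The two problems are governed by
\begin{equation}\label{eq:Gamma}
\Gw=\max_\alpha R(\alpha,\alpha)
=\max_\alpha\frac{\int(t/\beta+\alpha)^{-2}\,\nu(dt)}{c\,[\kappa\alpha^{-2}+(1-\kappa)(1-\alpha)^{-2}]},
\qquad
\Gb=\max_\alpha\min_zR(\alpha,z).
\end{equation}
From now on, $\Gamma$ means $\Gw$ in the white problem and $\Gb$ in the blind problem. An \emph{optimal pair} is a pair $(\alpha,z)$ at which the corresponding extremum is attained. In the white problem, $z=\alpha$.

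We now define the estimator. Given an optimal pair, let $h$ be the affine function with
\[
h(0)=-c\Gamma(1-\kappa)\frac{z}{1-\alpha},\qquad h(\beta)=c\Gamma\kappa\frac{1-z}{\alpha}.
\]
Let $F$ be a probability measure on $\{0\}\cup[\beta,\bar\beta]$ with $F(\{0\})=1-\kappa$, and set
\begin{equation}\label{eq:weights}
\begin{gathered}
\omega(t)=\frac{\pi_\alpha(t)-z}{t+\alpha\beta},\qquad
q(t)=c\int\frac{t+\lambda}{h(\lambda)}\,F(d\lambda),\\
f(t)=\frac{\omega(t)}{1-\omega(t)q(t)},\qquad
x=\int t\,\omega(t)\,\nu(dt)-h(0).
\end{gathered}
\end{equation}
Lemma \ref{l:calibration} constructs estimates $\hat\tau_i$ of $\tau_i$ and $\hat F$ of $F^{B_N}$. Let $\hat f$ and $\hat x$ be given by these formulas with $(c,\kappa,F)$ replaced by $(N/n,1-\hat F(\{0\}),\hat F)$. Then
\[
\hat K=\text{the number of eigenvalues of }\ \frac1n\sum_{i=1}^n\hat f(\hat\tau_i)\,y_iy_i^*\ \text{ that exceed }\hat x,
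\]
with $\hat K=0$ if one of these quantities is undefined. In the blind problem, the weights take both signs and $\hat x=0$.

\begin{theorem}[Recovery]\label{t:upper}
Let Assumptions \ref{a:regime}--\ref{a:signal} hold. In either problem, if $\Gamma>1$, then almost surely $\hat K=K$ for all large $n$.
\end{theorem}

For the converse, take an optimal pair and set
\[
r=\frac{\alpha(1-z)}{z(1-\alpha)},
\]
so that $r=1$ in the white problem. Let $\Pi$ be a uniformly distributed orthogonal projector of rank $k$. Let $\PP_k$ be the law of $(y_1,\dots,y_n)$, averaged over $\Pi$, when the $w_i$ are Gaussian and
\[
A_NA_N^*=r\beta\,\Pi,\qquad \Sigma_N=I_N-\Pi+r\Pi .
\]
In this model $B_N=\beta\Pi$.

\begin{theorem}[Impossibility]\label{t:lower}
Let Assumptions \ref{a:regime} and \ref{a:texture} hold, with $\min_i\tau_i\ge n^{-C}$ for some $C$ and all large $n$. In either problem, if $\Gamma<1$, then $\PP_K$ and $\PP_{K+1}$ are mutually contiguous.
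\end{theorem}

Since the textures are fixed in this statement, it also applies to tests which know them.

\begin{corollary}\label{c:threshold}
Fix $c,\kappa,\nu,\beta,\bar\beta$, one of the two problems and one of the two laws of $w_i$. If $\Gamma>1$, some estimator equals $K$ with probability tending to one along every sequence satisfying Assumptions \ref{a:regime}--\ref{a:signal}. If $\Gamma<1$, no estimator does.
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{t:upper}. For the second, choose textures $\tau_i\ge1/n$ satisfying \ref{a:texture}. With Gaussian $w_i$, dominated convergence shows that such an estimator would be consistent under both $\PP_K$ and $\PP_{K+1}$. This contradicts contiguity. For spherical noise, note that $\sqrt{\tau_i}\,g_i$, with $g_i\sim\CN(0,I_N)$, is a spherical noise with independent texture $\tau_i\|g_i\|^2/N$. These textures satisfy \ref{a:texture} almost surely, so the same argument applies.
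\end{proof}

\begin{remark}
For $\nu=\delta_1$, the inequality $\Gw>1$ becomes
\[
\beta^2>c\,\big(\kappa^{1/3}(1+\beta)^{2/3}+(1-\kappa)^{1/3}\big)^3,
\]
which is the classical splitting condition \cite{SC}, while $\Gb=0$. As $\kappa\to0$, $\Gw$ tends to $c^{-1}\beta^2\int t^{-2}\nu(dt)$, which gives the threshold of optimally weighted principal component analysis \cite{HFB}. Corollary \ref{c:threshold} concerns the whole class \ref{a:signal}, in which equal powers turn out to be least favourable. We do not determine the threshold for a prescribed profile of unequal powers, nor do we treat the case $\Gamma=1$.
\end{remark}

We finally return to Maronna's estimator $\hat C_N$, the solution of $Z=\frac1n\sum_iu(\frac1Ny_i^*Z^{-1}y_i)y_iy_i^*$. Call $u$ \emph{admissible} if it satisfies the conditions of \cite{AK}. That is, $u$ is nonnegative, continuous and non-increasing on $[0,\infty)$, and $t\mapsto tu(t)$ has a positive continuous derivative and a limit in $(1,1/c)$.

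\begin{theorem}[Loss of Maronna's estimator]\label{t:maronna}
For all $c,\kappa\in(0,1)$, there exist $\epsilon\in(0,1)$ and $M>1$ with the following property. Consider the white problem with spherical noise and $K$ eigenvalues of $B_N$ equal to $\beta$. Let the textures take two values, with
\[
\nu=\epsilon\delta_{t_1}+(1-\epsilon)\delta_{t_2},\qquad Mt_1\le\beta\le t_2/M .
\]
Then $\Gw>1$. However, for every admissible $u$, the difference between the $K$th and $(K+1)$th largest eigenvalues of $\hat C_N$ tends to zero almost surely.
\end{theorem}

As $t_2/t_1$ is arbitrary, the loss in source power is unbounded.

\section{Numerical analysis}
We evaluate \eqref{eq:Gamma} for $\kappa=1/2$ and $\nu=\frac12(\delta_{t_1}+\delta_{t_2})$, with $t_1<t_2$. Let $P$ be the stochastic matrix with rows $(1-\pi_\alpha(t_j),\pi_\alpha(t_j))$, $j=1,2$. Then $c\min_zR(\alpha,z)$ is the square of the smallest singular value of $P$. This singular value is at most $|\det P|=\pi_\alpha(t_1)-\pi_\alpha(t_2)$. The bound is largest, and is attained, when $\pi_\alpha(t_1)+\pi_\alpha(t_2)=1$. Hence
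\[
\Gb=\frac1c\left(\frac{\sqrt\varrho-1}{\sqrt\varrho+1}\right)^2,\qquad \varrho=\frac{1+\beta/t_1}{1+\beta/t_2}.
\]
For $n=3N$, the dimensions used in \cite{AK}, the blind threshold is thus $\varrho=7+4\sqrt3\approx13.9$. If $t_2/t_1$ is smaller than this number, no source power is sufficient. For $t_1=1$ and $t_2=100$, the critical power is $\beta\approx15.0$ in the blind problem and $\beta\approx5.4$ in the white problem.

\section{Proofs}
\subsection{Heuristic Analysis}
This subsection explains the formulas and is not part of the proofs. Take $\Sigma_N=I_N$ and Gaussian $w_i$. In an eigenbasis of $B_N$, with eigenvalues $\lambda_a$, the data matrix has independent entries of variances $\sigma_{ai}=\lambda_a+\tau_i$. The resolvent of $\frac1n\sum_if_iy_iy_i^*$ at $x$ should be close to $\diag(1/h_a)$, where
\[
h_a=\frac1n\sum_i\omega_i\sigma_{ai}-x,\qquad
\frac1{\omega_i}=\frac1{f_i}+\frac1n\sum_a\frac{\sigma_{ai}}{h_a}.
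\]
One usually fixes $f$ and solves for $\omega$. We fix $\omega$ and solve for $f$. Then $h_a$ is an affine function of $\lambda_a$ which does not depend on the other eigenvalues, and this makes equal powers the worst case. A gap at $x$ corresponds to a real solution at which the system is a contraction. Its position is given by the signs of the $h_a$. The choice \eqref{eq:weights} gives the contraction ratio $1/\Gamma$. In the blind problem, invariance under linear maps also requires $x=0$.

For the converse, we turn one noise row into a signal row continuously. We interpolate the inverse variances linearly, as suggested by the generalized Wishart model of Borodin and P\'ech\'e \cite{BP}. The score of this change has size $\sqrt n$. However, the eigenbasis is hidden, so only the Gram matrix of the observations is informative. We can therefore hand the score over to the other rows, one after the other. Each step multiplies its variance by at most about $\Gamma$, and the resulting series converges when $\Gamma<1$.

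\subsection{Rigorous Proofs}
\subsubsection{Preliminary Results}
We need three lemmas. The first collects the properties of optimal pairs.

\begin{lemma}\label{l:pair}
The optimal pairs form a nonempty compact subset of $(0,1)^2$, which depends upper semicontinuously on $\kappa$, and $\Gamma>0$. Let $(\alpha,z)$ be optimal, and write $\pi=\pi_\alpha$ and $e=\pi-z$. Then:
\begin{enumerate}[i)]
\item $\int e^2\pi\,d\nu=c\Gamma\kappa(1-z)^2$ and $\int e^2(1-\pi)\,d\nu=c\Gamma(1-\kappa)z^2$;
\item $\int(t+\lambda)\omega(t)\,\nu(dt)=h(\lambda)+x$ for all $\lambda$, and $x=0$ in the blind problem;
\item $\omega(t)q(t)\le1/\Gamma$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $R(\alpha,z)$ is the Rayleigh quotient at the vector $(-z,1-z)$ of the Gram matrix of $(1-\pi_\alpha,\pi_\alpha)$ in $L^2(\nu)$, relative to $c\diag(1-\kappa,\kappa)$. This Gram matrix is positive definite because $\nu$ is not a point mass, and its off-diagonal entry is positive. The smallest generalized eigenvalue is therefore positive and simple, and the entries of its eigenvector have opposite signs. Thus $R(\alpha,\cdot)$ has a unique minimizer in $(0,1)$, which is smooth in $(\alpha,\kappa)$. By \eqref{eq:Gamma} and dominated convergence, $R(\alpha,\alpha)\to0$ as $\alpha\to0$ or $\alpha\to1$, locally uniformly in $\kappa$. Since $\min_zR(\alpha,z)\le R(\alpha,\alpha)$, the first assertions follow.

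i) Let $V=\int e^2d\nu$ and $Q=\kappa(1-z)^2+(1-\kappa)z^2$. In both problems, the derivative $\mathcal D=\alpha(1-\alpha)\partial_\alpha+z(1-z)\partial_z$ of $R$ vanishes at an optimal pair. Hence $V=c\Gamma Q$ and $\mathcal DV=c\Gamma\mathcal DQ$. Now $\mathcal De=\pi(1-\pi)-z(1-z)=e(1-z-\pi)$, so that
\[
\tfrac12\mathcal DV=(1-z)V-\int e^2\pi\,d\nu,\qquad
\tfrac12\mathcal DQ=(1-z)Q-\kappa(1-z)^2 .
\]
This gives the first identity. Subtracting it from $V=c\Gamma Q$ gives the second.

ii) We have
\begin{equation}\label{eq:omega}
(t+\beta)\omega=\frac{e\pi}{\alpha},\qquad t\omega=\frac{e(1-\pi)}{1-\alpha}.
\end{equation}
In the blind problem, the eigenvector equations read $\int e\pi\,d\nu=c\Gamma\kappa(1-z)$ and $\int e(1-\pi)\,d\nu=-c\Gamma(1-\kappa)z$. They prove the claim, with $x=0$, at $\lambda=0$ and $\lambda=\beta$, and hence for all $\lambda$. In the white problem, $e=\alpha(1-\alpha)\beta/(t+\alpha\beta)$. Therefore
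\[
\beta\int\omega\,d\nu=\frac{V}{\alpha(1-\alpha)}=\frac{c\Gamma Q}{\alpha(1-\alpha)}=h(\beta)-h(0).
\]
The two sides of ii) thus have the same slope, and they agree at $\lambda=0$.

iii) The function $h$ is increasing and vanishes in $(0,\beta)$. Consequently,
\begin{equation}\label{eq:mono}
0<\frac{t+\lambda}{h(\lambda)}\le\frac{t+\beta}{h(\beta)}\qquad(\lambda\ge\beta),
\end{equation}
and $c(1-\kappa)t/h(0)\le q(t)\le c\kappa(t+\beta)/h(\beta)$. By \eqref{eq:omega}, $\Gamma\omega q$ is at most $e\pi/(1-z)$ where $e\ge0$, and at most $|e|(1-\pi)/z$ where $e<0$. Both bounds are at most one.
\end{proof}

The second lemma turns a stable real solution of the fixed point equations into an exact eigenvalue count. It allows weights of both signs.

\begin{lemma}\label{l:count}
Let $Z$ be an $N\times n$ matrix, $N\le n$, with independent $\CN(0,\sigma_{ai})$ entries. Let $h_a$, $\omega_i$ and $p_a$ be real numbers with $|h_a|,p_a\in[1/C,C]$ and $|\omega_i|\sigma_{ai}\le C$. Set
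\[
q_i=\frac1n\sum_a\frac{\sigma_{ai}}{h_a},\qquad
f_i=\frac{\omega_i}{1-\omega_iq_i},\qquad
x_a=\frac1n\sum_i\omega_i\sigma_{ai}-h_a,
\]
where we assume $\omega_iq_i\ne1$. Suppose that, for a fixed $\rho\in(0,1)$ and all large $n$,
\begin{equation}\label{eq:stable}
\frac1{n^2}\sum_{i,b}\omega_i^2\sigma_{ai}\sigma_{bi}\,p_b\le\rho\,h_a^2p_a\qquad\text{for every }a.
\end{equation}
Then there is $\delta>0$ such that, almost surely for all large $n$, the matrix
\[
\mathcal M=\frac1nZ\diag(f_i)Z^*-\diag(x_a)
\]
has no eigenvalue in $[-\delta,\delta]$, and its number of positive eigenvalues is
\[
\#\{a:h_a>0\}+\#\{i:\omega_i<0\}-\#\{i:f_i<0\}.
\]
\end{lemma}

\begin{proof}
We use the following theorem from \cite[Section 2]{BBH}. Let $X=E_0+\sum_jg_jE_j$, where the $E_j$ are $d\times d$ Hermitian matrices and the $g_j$ are independent real standard Gaussian variables. Let $X_{\rm free}=E_0\otimes1+\sum_jE_j\otimes(l_j+l_j^*)$, where the $l_j$ are the creation operators of the full Fock space, so that $l_j^*l_k=\delta_{jk}$. Write $\mathsf s^2=\|\sum_{j\ge1}E_j^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $X$. Then, with probability at least $1-\exp(-t^2)$, every eigenvalue of $X$ is within $C(\sqrt{\mathsf v\mathsf s}\,(\log d)^{3/4}+\mathsf vt)$ of the spectrum of $X_{\rm free}$, where $C$ is universal.

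Let $\varepsilon_i=1$ if $\omega_i\ge0$ and $\varepsilon_i=-1$ otherwise. Put $\tilde Z=Z\diag(|\omega_i|/n)^{1/2}$ and
\[
W=\begin{pmatrix}0&\tilde Z\\ \tilde Z^*&0\end{pmatrix}=\sum_jg_jE_j,\qquad
G=\begin{pmatrix}\diag(1/h_a)&0\\0&-\diag(\varepsilon_i)\end{pmatrix}.
\]
Let $\mathcal E(D)=\E[WDW]=\sum_jE_jDE_j$, and consider
\[
L_\theta=G^{-1}+\theta^2\mathcal E(G)+\theta W,\qquad0\le\theta\le1 .
\]
With $T=\sum_jGE_j\otimes l_j$, the associated free operator factorizes as
\[
(L_\theta)_{\rm free}=(1+\theta T)^*(G^{-1}\otimes1)(1+\theta T).
\]
Moreover, $T^*(D\otimes1)T=\Phi(D)\otimes1$, where $\Phi(D)=\mathcal E(GDG)$. The map $\Phi$ is bounded and preserves positivity. It sends a diagonal matrix supported on one block to a diagonal matrix supported on the other. For $D=\diag(h_a^2p_a)\oplus0$, condition \eqref{eq:stable} says that $\Phi^2(D)\preceq\rho D$. Also, $I_N\oplus0$ and $\Phi(0\oplus I_n)$ are both at most $CD$. Hence $\|T^k\|^2=\|\Phi^k(I)\|\le C\rho^{k/2}$. By the Neumann series, $(L_\theta)_{\rm free}$ has an inverse that is bounded uniformly in $\theta$ and $n$.

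Here $\mathsf s\le C$ and $\mathsf v\le Cn^{-1/2}$. Apply the quoted theorem with $t=n^{1/4}$ to $W$, and to $L_\theta$ for $\theta$ in a sufficiently fine fixed grid. Almost surely for large $n$, we get $\|W\|\le C$, and then $\|L_\theta^{-1}\|\le C$ for every $\theta\in[0,1]$. Thus $L_1$ has as many positive eigenvalues as $L_0=G^{-1}$, namely $\#\{h_a>0\}+\#\{\omega_i<0\}$. Finally,
\[
L_1=\begin{pmatrix}-\diag(x_a)&\tilde Z\\ \tilde Z^*&-\diag(\varepsilon_i(1-\omega_iq_i))\end{pmatrix}.
\]
Its lower right block has $\#\{f_i<0\}$ positive entries, and the Schur complement of this block is $\mathcal M$. This gives the count. Since $\mathcal M^{-1}$ is a block of $L_1^{-1}$, it is bounded.
\end{proof}

The third lemma is the main step of the converse. Let $\xi_\star,\xi_1,\dots,\xi_{N-1}\in\mathbb C^n$ be independent, with $N\le n$. Their laws are $\CN(0,V_a)$, where $V_a=\diag(\sigma_{a1},\dots,\sigma_{an})$ is positive definite. Only $V_\star$ depends on a parameter $\theta\in[0,1]$. It is continuously differentiable, and a dot denotes the derivative in $\theta$. Let $P_\theta$ be the law of
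\[
H=\xi_\star\xi_\star^*+\sum_{a=1}^{N-1}\xi_a\xi_a^* .
\]

\begin{lemma}\label{l:contiguity}
Let $p_1,\dots,p_{N-1}\in[0,C]$, and set
\[
\bar\sigma_i=\frac1n\sum_ap_a\sigma_{ai},\qquad
\Delta_{ai}=\sigma_{\star i}-\sigma_{ai},\qquad
\rho_{ai}=\frac{p_a\Delta_{ai}^2}{n\,\sigma_{ai}\bar\sigma_i}.
\]
Suppose that, for all large $n$ and all $\theta$, $i$ and $a\ne\star$,
\begin{equation}\label{eq:regular}
\sigma_{ai}\le C,\qquad \bar\sigma_i\ge1/C,\qquad \sigma_{\star i}\ge n^{-C},\qquad
p_a(\Delta_{ai}^2+\dot\sigma_{\star i}^2)\le C\sigma_{ai},
\end{equation}
and that $\sum_i\rho_{ai}\le\rho$ for a fixed $\rho\in(0,1)$. Then $P_0$ and $P_1$ are mutually contiguous.
\end{lemma}

\begin{proof}
All estimates below are uniform in $\theta$.

\emph{Step 1: an identity for the score.} Let $\mathcal H_a=V_a^{-1}\xi_a\xi_a^*V_a^{-1}-V_a^{-1}$. For every Borel set $\mathcal A$, differentiating the Gaussian density gives
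\[
\frac{d}{d\theta}P_\theta(\mathcal A)=\E\big[\tr(\dot V_\star\mathcal H_\star)\,1_{H\in\mathcal A}\big].
\]
For an invertible Hermitian matrix $\Theta$, a Gaussian integral gives
\[
\E\big[\exp(\ii\xi_a^*\Theta\xi_a)\mathcal H_a\big]=\E\big[\exp(\ii\xi_a^*\Theta\xi_a)\big]\,G_a,
\qquad G_a=\big((\ii\Theta)^{-1}-V_a\big)^{-1}.
\]
With $\Delta_a=V_\star-V_a$, these matrices satisfy
\begin{equation}\label{eq:resolvent}
G_\star=G_a+G_a\Delta_aG_\star .
\end{equation}
Put $m_{ai}=p_a\sigma_{ai}/(n\bar\sigma_i)$. Then $\sum_am_{ai}=1$, and both $m_{ai}$ and $\rho_{ai}$ are at most $C/n$. Let $k\le k_n=\lfloor n^{1/3}\rfloor$. For distinct indices $a_1,\dots,a_k$ different from $\star$, let $D_j$ be the diagonal matrix with entries $m_{a_ji}/(1-\sum_{l<j}m_{a_li})$. The sum of $D_j$ over $a_j\notin\{a_1,\dots,a_{j-1}\}$ is the identity. Define
\begin{gather*}
\mathcal W_k=\sum_{a_1,\dots,a_k\ \text{distinct}}\dot V_\star\,D_1\mathcal H_{a_1}\Delta_{a_1}\cdots D_k\mathcal H_{a_k}\Delta_{a_k},
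\qquad \mathcal R_k=\tr(\mathcal W_k\mathcal H_\star),\\
\Psi_k=\sum_{a_1,\dots,a_k\ \text{distinct}}\tr\big(\dot V_\star\,D_1\mathcal H_{a_1}\Delta_{a_1}\cdots D_{k-1}\mathcal H_{a_{k-1}}\Delta_{a_{k-1}}D_k\mathcal H_{a_k}\big).
\end{gather*}
Multiply these expressions by $\exp(\ii\tr\Theta H)$ and take expectations. Since the indices are distinct, independence replaces each $\mathcal H_a$ by $G_a$, up to the common factor $\E\exp(\ii\tr\Theta H)$. Now apply \eqref{eq:resolvent} repeatedly, averaging at the $j$th step over $a_j$ with the weights $D_j$. This shows that $\tr(\dot V_\star\mathcal H_\star)$ and $\Psi_1+\dots+\Psi_k+\mathcal R_k$ have the same integral against $\exp(\ii\tr\Theta H)$. Invertible matrices are dense, so uniqueness of Fourier transforms yields
\begin{equation}\label{eq:score}
\frac{d}{d\theta}P_\theta(\mathcal A)=\E\Big[\Big(\sum_{k\le k_n}\Psi_k+\mathcal R_{k_n}\Big)1_{H\in\mathcal A}\Big].
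\end{equation}

\emph{Step 2: second moments.} Write $\xi_{ai}=\sqrt{\sigma_{ai}}\,g_{ai}$ and $U^a_{ij}=g_{ai}\bar g_{aj}-\delta_{ij}$. The variables $U^a_{ij}$ are centered and orthonormal, and $(\mathcal H_a)_{ij}=U^a_{ij}/\sqrt{\sigma_{ai}\sigma_{aj}}$. Thus
\[
\Psi_k=\sum_{\mathsf w}b_{\mathsf w}\prod_{j=1}^kU^{a_j}_{i_{j-1}i_j},
\]
where the sum is over closed walks $\mathsf w=(i_0,a_1,i_1,\dots,a_k,i_k=i_0)$ with distinct $a_j$. We call the $a_j$ row indices and the $i_j$ column indices. The denominators in the $D_j$ contribute to $b_{\mathsf w}^2$ a factor at most $(1-Ck/n)^{-2k}\le2$. Using $m_{ai}^2/\sigma_{ai}=m_{ai}p_a/(n\bar\sigma_i)$, we obtain
\begin{equation}\label{eq:coeff}
b_{\mathsf w}^2\le
\frac{2p_{a_k}\dot\sigma_{\star i_0}^2}{n\,\sigma_{a_ki_0}\bar\sigma_{i_0}}
\prod_{j=1}^km_{a_ji_{j-1}}\prod_{j=1}^{k-1}\rho_{a_ji_j}
\le\frac Cn\prod_{j=1}^km_{a_ji_{j-1}}\prod_{j=1}^{k-1}\rho_{a_ji_j}.
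\end{equation}
Summing over $a_k,i_{k-1},\dots,a_1,i_0$, in this order, gives $\sum_{\mathsf w}b_{\mathsf w}^2\le C\rho^{k-1}$.

The products of $U$'s attached to two walks are equal if the walks have the same set of labelled arrows $(i_{j-1},a_j,i_j)$. Otherwise they are orthogonal. Given this set, a walk is determined by its starting point and by the order in which it uses the $d_i$ arrows leaving each $i$. The number of such walks is therefore at most
\[
k\prod_id_i!=k\prod_{j=1}^{k-1}\big(1+\#\{l<j:i_l=i_j\}\big).
\]
By the Cauchy--Schwarz inequality, $\|\Psi_k\|_2^2$ is at most the sum of $b_{\mathsf w}^2$ times this number. In the summation above, each sum over $i_j$ with $j\ge1$ is now at most $\rho+Ck/n$. For large $n$, this is at most $\rho_1=(1+\rho)/2$. Hence
\begin{equation}\label{eq:L2}
\|\Psi_k\|_2^2\le Ck\rho_1^{k-1}\qquad(k\le k_n).
\end{equation}
The walks in $\mathcal R_k$ have one more arrow, $(i_k,\star,i_0)$. Their squared coefficients are at most
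\[
\frac{2\dot\sigma_{\star i_0}^2\bar\sigma_{i_k}}{\sigma_{\star i_0}\sigma_{\star i_k}\bar\sigma_{i_0}}
\prod_{j=1}^km_{a_ji_{j-1}}\rho_{a_ji_j}.
\]
Conditions \eqref{eq:regular} force $\max_ap_a\ge1/C$, so $\dot\sigma_{\star i}$ is bounded and the first factor is at most $n^C$. The same count gives $\|\mathcal R_{k_n}\|_2^2\le n^C\rho_1^{k_n}\to0$.

\emph{Step 3: higher moments.} Fix $k$ and an integer $\ell\ge1$. Expand $\E|\Psi_k|^{2\ell}$ as a sum over families of $2\ell$ walks. Such a family has $2\ell k$ row positions and $2\ell k$ column positions. A term vanishes if some row index belongs to only one walk. It also vanishes if some column index $i$ belongs to only one walk. Indeed, the factors of that walk which involve $i$ lie in distinct rows, and each has mean zero when the variables $(g_{ai})_a$ are integrated out.

A nonzero term thus has at most $2\ell k$ distinct indices. By \eqref{eq:coeff}, $b_{\mathsf w}=O(n^{-k})$, so the terms with fewer indices contribute $O(1/n)$. In the remaining terms, each index occupies exactly two positions, in two different walks, and the expectation has modulus at most one.

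Suppose that two walks of such a term share the row index $a$. Integrating over row $a$ shows that the term vanishes unless they also share the column indices adjacent to $a$. Then the next row index of the first walk can only be shared with the same second walk, and so on. The family therefore splits into pairs of walks which differ by a rotation or a reflection. Each walk has at most $2k$ possible partners. It follows that
\[
\E|\Psi_k|^{2\ell}\le(2\ell-1)!!\,\Big(2k\sum_{\mathsf w}b_{\mathsf w}^2\Big)^\ell+o(1).
\]
Hence, with $C$ independent of $k$ and $\ell$,
\begin{equation}\label{eq:L2l}
\limsup_n\,\sup_\theta\|\Psi_k\|_{2\ell}\le C\sqrt{\ell k}\,\rho^{(k-1)/2}.
\end{equation}

\emph{Step 4: conclusion.} Let $\varphi(\theta)=P_\theta(\mathcal A_n)$, and fix $\ell$ and $\delta\in(0,1)$. Choose $k_0$ so that, by \eqref{eq:L2}, the terms $k>k_0$ of \eqref{eq:score} contribute less than $\delta/2$. Bound the terms $k\le k_0$ by H\"older's inequality and \eqref{eq:L2l}. For large $n$, this gives
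\[
|\varphi'|\le C_0\sqrt\ell\,(\varphi+\delta)^{1-1/(2\ell)},
\]
where $C_0$ depends on neither $\ell$ nor $\delta$. Thus $(\varphi+\delta)^{1/(2\ell)}$ varies by at most $C_0/(2\sqrt\ell)$ on $[0,1]$. If $\varphi(0)\to0$, letting $\delta\to0$ yields $\limsup_n\varphi(1)\le(C_0/(2\sqrt\ell))^{2\ell}$. This bound tends to zero as $\ell\to\infty$. The roles of $0$ and $1$ are symmetric.
\end{proof}

\subsubsection{Proof of the Main Theorems}\mbox{}

\begin{proof}[{\bf Proof of Theorem \ref{t:upper}}]
In the blind problem, $\hat x=0$ by Lemma \ref{l:pair}. The statistics $\hat\tau_i$ and $\hat F$ are unchanged when all the $y_i$ are multiplied by the same invertible matrix. By Sylvester's law of inertia, so is $\hat K$. We may therefore take $\Sigma_N=I_N$ in both problems.

Suppose first that the $w_i$ are Gaussian, and fix an optimal pair for the true $(c,\kappa)$. We work in an eigenbasis of $B_N$, with eigenvalues $\lambda_a$. We apply Lemma \ref{l:count} with $\sigma_{ai}=\lambda_a+\tau_i$, $h_a=h(\lambda_a)$, $\omega_i=\omega(\tau_i)$ and
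\[
p_a=\frac{1-\alpha}{1-\kappa}\quad\text{if }\lambda_a=0,\qquad
p_a=\frac{\alpha}{\kappa}\,\frac{h(\beta)}{h(\lambda_a)}\quad\text{if }\lambda_a\ge\beta .
\]
The boundedness conditions hold because $(t+\bar\beta)\omega(t)$ is bounded. By \eqref{eq:mono},
\[
\frac1n\sum_bp_b\sigma_{bi}\le(c+o(1))\big[(1-\alpha)\tau_i+\alpha(\tau_i+\beta)\big]=(c+o(1))(\tau_i+\alpha\beta).
\]
We now use Lemma \ref{l:pair}-i). If $\lambda_a=0$, the left side of \eqref{eq:stable} is, up to $o(1)$, at most
\[
\frac{c}{1-\alpha}\int e^2(1-\pi)\,d\nu=\frac{c^2\Gamma(1-\kappa)z^2}{1-\alpha}=\frac{h_a^2p_a}{\Gamma}.
\]
If $\lambda_a\ge\beta$, we use \eqref{eq:mono} once more, and the corresponding bound is
\[
\frac{h(\lambda_a)}{h(\beta)}\,\frac c\alpha\int e^2\pi\,d\nu
=\frac{h(\lambda_a)}{h(\beta)}\,\frac{c^2\Gamma\kappa(1-z)^2}{\alpha}=\frac{h_a^2p_a}{\Gamma}.
\]
Thus \eqref{eq:stable} holds for any $\rho\in(1/\Gamma,1)$. The proof of Lemma \ref{l:pair}-iii) gives $\omega_iq_i\le1/\Gamma+o(1)$ uniformly in $i$, so $f_i$ and $\omega_i$ have the same sign. Lemma \ref{l:pair}-ii) gives $\max_a|x_a-x|\to0$. Hence there is $\delta>0$ such that, almost surely for large $n$, the matrix $\frac1n\sum_if_iy_iy_i^*$ has exactly $K$ eigenvalues above $x+\delta$, and all the others below $x-\delta$.

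This conclusion is stable. The matrix with columns $y_i/\sqrt{n(1+\tau_i)}$ has bounded norm almost surely, and the numbers $(1+\tau_i)f_i$ are bounded. Replacing each Gaussian $w_i$ by $\sqrt Nw_i/\|w_i\|$ changes that matrix by $o(1)$ in norm, which covers spherical noise. For the same reason, the count is unchanged if $x$ and the numbers $(1+\tau_i)f_i$ are perturbed by less than a small fixed constant.

Finally, the denominator in \eqref{eq:weights} stays away from zero. So $x$ and $(1+t)f(t)$ are jointly continuous in $t\in[0,\infty]$ and in the parameters $(c,\kappa,\Gamma,\alpha,z,F)$. By Lemma \ref{l:calibration}, each optimal pair therefore has a neighbourhood such that, almost surely for large $n$, $\hat K=K$ whenever the pair used by the estimator lies in it. Finitely many of these neighbourhoods cover the set of optimal pairs. By upper semicontinuity, the pair used by the estimator eventually lies in their union.
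\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t:lower}}]
Divide $y_i$ by $\sqrt{\tau_i+\beta}$, and set
\[
\sigma_0(t)=\frac{t}{t+\beta},\qquad \sigma_1(t)=r .
\]
Under $\PP_k$, the data matrix has the law of $UX$. Here $U$ is a Haar unitary matrix independent of $X$, and $X$ has independent centered complex Gaussian entries. Their variances are $\sigma_1(\tau_i)$ in $k$ signal rows and $\sigma_0(\tau_i)$ in $N-k$ noise rows. The law of $UX$ given $X$ depends only on $H=X^*X$. It therefore suffices to prove mutual contiguity of the two laws of $H$. We keep $K$ signal rows and $N-K-1$ noise rows fixed, and move the profile of the remaining row from $\sigma_0$ to $\sigma_1$.

For $\theta\in(0,1]$, define the following functions of $t$:
\[
\varpi_\theta=\frac{\theta\sigma_1}{(1-\theta)\sigma_0+\theta\sigma_1},\qquad
d_\theta=\frac{\sigma_1-\sigma_0}{(1-\theta)\sigma_0+\theta\sigma_1},\qquad
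\sigma_\star=\frac{\sigma_0\sigma_1}{(1-\theta)\sigma_0+\theta\sigma_1}.
\]
They satisfy $\theta(1-\theta)d_\theta=\varpi_\theta-\theta$ and
\begin{equation}\label{eq:path}
\sigma_\star-\sigma_0=(1-\theta)\sigma_0d_\theta,\qquad
\sigma_\star-\sigma_1=-\theta\sigma_1d_\theta,\qquad
\dot\sigma_\star=-\sigma_\star d_\theta .
\end{equation}
The choice of $r$ gives $\varpi_z=\pi_\alpha=\pi$, so that $d_z=e/(z(1-z))$. By convexity of $s\mapsto s^{-2}$, for $\theta<1$,
\[
d_\theta^2=d_z^2\Big[(1-\pi)\frac{1-\theta}{1-z}+\pi\frac\theta z\Big]^{-2}
\le\frac{e^2(1-\pi)}{z^2(1-\theta)^2}+\frac{e^2\pi}{(1-z)^2\theta^2}.
\]
Lemma \ref{l:pair}-i) then yields
\begin{equation}\label{eq:global}
\int d_\theta^2\,d\nu\le c\Gamma\Big[\frac{1-\kappa}{(1-\theta)^2}+\frac\kappa{\theta^2}\Big]\qquad(0<\theta<1).
\end{equation}

In Lemma \ref{l:contiguity}, take $p_a=(1-\eta)/(1-\kappa)$ on the noise rows and $p_a=\eta/\kappa$ on the signal rows, where $\eta\in(0,1]$. Then $\bar\sigma_i=(c+o(1))[(1-\eta)\sigma_0(\tau_i)+\eta r]$ is bounded below. Fix $\theta_0\in(0,1)$. For $\theta\ge\theta_0$, the function $d_\theta$ is bounded and $\min(\sigma_0,r)\le\sigma_\star\le\sigma_0/\theta_0$. So \eqref{eq:path} implies \eqref{eq:regular}. On the noise rows and on the signal rows, the sums $\sum_i\rho_{ai}$ converge, uniformly for $\theta\ge\theta_0$, to
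\[
J_0(\theta,\eta)=\frac{(1-\theta)^2}{c(1-\kappa)}\int d_\theta^2(1-\varpi_\eta)\,d\nu
\qquad\text{and}\qquad
J_1(\theta,\eta)=\frac{\theta^2}{c\kappa}\int d_\theta^2\,\varpi_\eta\,d\nu
\]
respectively. We have $J_1\to0$ as $\eta\to0$, and $J_0=0$ at $\eta=1$. For each $\theta<1$ there is thus an $\eta$ with $J_0=J_1$. By \eqref{eq:global}, this common value is at most $\Gamma<1$. At $\theta=1$, we have $J_0=0$, and $J_1<1$ for small $\eta$. By continuity and compactness, $[\theta_0,1]$ is a finite union of closed intervals on each of which a fixed $\eta$ gives $\max(J_0,J_1)<1$. Lemma \ref{l:contiguity} applies to each interval, after an affine change of parameter.

It remains to join $\sigma_\star(\theta_0)$ to $\sigma_1$. We do so along a straight segment, with $\eta=1$. Then $p_a=0$ on the noise rows, and \eqref{eq:regular} holds. On the signal rows, $\sum_i\rho_{ai}\le J_1(\theta_0,1)+o(1)$. As $\theta\to0$, the function $\theta d_\theta=(\varpi_\theta-\theta)/(1-\theta)$ stays bounded and tends to zero on $(0,\infty)$. Hence $J_1(\theta_0,1)<1$ if $\theta_0$ is small enough, and the lemma applies again. Since $\sigma_\star(1)=\sigma_0$ and mutual contiguity is transitive, the theorem follows.
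\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t:maronna}}]
We take $c\kappa<\epsilon<(1+c)\kappa/2$, with $(1-\epsilon)/c\notin\{\kappa,2\kappa-1\}$. We choose $\epsilon$ close to $c\kappa$ and then $M$ large, depending only on $c$ and $\kappa$. Keeping only the atom $t_1$ in \eqref{eq:Gamma} and taking $\alpha=M^{-1/2}$ gives a lower bound for $\Gw$ which tends to $\epsilon/(c\kappa)>1$ as $M\to\infty$. This proves the first claim.

By scaling, we may assume that $\nu$ has mean one. The corollary of \cite[Section 2]{AK} states that $\|\hat C_N-S_N\|\to0$ almost surely, where $S_N=\frac1n\sum_iv(\chi+\gamma\tau_i)y_iy_i^*$. Here $v$ is positive, $\psi(s)=sv(s)$ is increasing, and
\[
(\chi,\gamma)=\int\frac{(\lambda,1)}{\int(\lambda+t)\,\tilde v(t)\,\nu(dt)}\,F(d\lambda),\qquad
\tilde v(t)=\frac{v(\chi+\gamma t)}{1+c\psi(\chi+\gamma t)},
\]
with $F=(1-\kappa)\delta_0+\kappa\delta_\beta$. Put $\zeta=\chi/\gamma\le\beta$. The function $\tilde\psi(t)=(\chi+\gamma t)\tilde v(t)$ is increasing, and these equations give $\int\tilde\psi\,d\nu=1$. Hence $\tilde\psi(t_1)\le1$ and $(1-\epsilon)\tilde\psi(t_2)\le1$. The equation for $\chi$ now gives
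\[
\kappa=\int\tilde\psi(t)\,\frac{\zeta(t+\beta)}{\beta(t+\zeta)}\,\nu(dt)\le\epsilon+\frac{2\zeta}{\beta}.
\]
Therefore $\beta/\zeta\le L$, where $L=4/((1-c)\kappa)$. Write $v_j=v(\chi+\gamma t_j)$. Since $v_1(t_1+\zeta)\le v_2(t_2+\zeta)$, we obtain
\begin{equation}\label{eq:ratio}
v_1(t_1+\beta)\le L\,v_2(t_2+\beta).
\end{equation}

Set $(\lambda_0,\lambda_1)=(0,\beta)$ and $(\kappa_0,\kappa_1)=(1-\kappa,\kappa)$. As in the proof of Theorem \ref{t:upper}, we may take the $w_i$ in $S_N$ to be Gaussian. By \cite[Theorem 1]{WCDS}, $F^{S_N}$ converges almost surely to $\kappa_0\mu_0+\kappa_1\mu_1$. The $\mu_b$ are probability measures whose Stieltjes transforms $1/h_b(x)$ solve
\[
h_b=\int(\lambda_b+t)\,\omega(t)\,\nu(dt)-x,\qquad
\frac1{\omega(t_j)}=\frac1{v_j}+c\sum_b\kappa_b\frac{\lambda_b+t_j}{h_b}.
\]
In the rest of this proof, $h_b$, $\omega$ and $x$ refer to this system.

Suppose that the second claim fails. Then the limiting law has a gap with mass $\kappa$ to its right. In this gap, the functions $1/h_b$ and $1/\omega(t_j)$ are real and strictly increasing. Choose $x$ in the gap at which none of them vanishes, and let $p_b=(1/h_b)'(x)>0$. Differentiating the system gives
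\begin{equation}\label{eq:diff}
h_b^2p_b=1+c\sum_{b'}\kappa_{b'}p_{b'}\int\omega(t)^2(\lambda_b+t)(\lambda_{b'}+t)\,\nu(dt).
\end{equation}
So Lemma \ref{l:count} applies, and it yields
\[
\kappa=(1-\kappa)1_{h_0>0}+\kappa1_{h_1>0}+\nu(\omega<0)/c .
\]
Our choice of $\epsilon$ forces $\omega>0$ at both atoms. Then $h_1-h_0=\beta\int\omega\,d\nu>0$, and consequently $h_0<0<h_1$.

Let $W_j=(t_j+\beta)\omega(t_j)$. By \eqref{eq:ratio} and the second equation of the system,
\[
\frac1{W_2}\le\frac{1}{v_2(t_2+\beta)}+\frac{c\kappa}{h_1}
\le L\Big(\frac{1}{v_1(t_1+\beta)}+\frac{c\kappa}{h_1}\Big)
\le\frac L{W_1}+\frac{L}{M|h_0|}.
\]
Equation \eqref{eq:diff} for $b=0$ gives $|h_0|\ge\sqrt c\,(1-\kappa)W_2/2$. Hence $W_1\le2LW_2$ if $M$ is large. For $b=1$, it gives
\[
c\kappa\big(\epsilon W_1^2+(1-\epsilon)W_2^2\big)\le h_1^2\le(h_1-h_0)^2\le(\epsilon W_1+W_2/M)^2 .
\]
It follows that $c\kappa(1-\kappa)\le4L^2(\epsilon-c\kappa)+4L/M+1/M^2$. This is false when $\epsilon$ is close to $c\kappa$ and $M$ is large.
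\end{proof}

\appendix
\section{Technical Lemmas}
This appendix constructs the preliminary estimates used by $\hat K$. Take $\Sigma_N=I_N$. For positive weights $b_i$, let $S=\frac1n\sum_ib_iy_iy_i^*$, and let $S_{(i)}$ be the same sum without its $i$th term. Set
\[
\mathsf d_i=\frac1ny_i^*S_{(i)}^{-1}y_i,\qquad \chi=\frac1n\tr B_NS^{-1},\qquad \gamma=\frac1n\tr S^{-1}.
\]

\begin{lemma}\label{l:forms}
Let Assumptions \ref{a:regime}--\ref{a:signal} hold. Take either $b_i=1$, or $b_i=1/(\tau_i+\vartheta)$ with a fixed $\vartheta\in[1,2]$. Almost surely, $1/C\le\gamma\le C$ and $0\le\chi\le C$ for large $n$, with $C$ independent of $\vartheta$, and
\begin{equation}\label{eq:forms}
\max_i\frac{|\mathsf d_i-\chi-\gamma\tau_i|}{1+\tau_i}\to0 .
\end{equation}
For the second choice of weights, almost surely every limit point $(\chi,\gamma,F)$ of $(\chi,\gamma,F^{B_N})$ satisfies
\begin{equation}\label{eq:DE}
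(\chi,\gamma)=c\int(\lambda,1)\Big(\int\frac{\lambda+t}{t+\vartheta+\chi+\gamma t}\,\nu(dt)\Big)^{-1}F(d\lambda).
\end{equation}
\end{lemma}

\begin{proof}
We use three standard facts, stated for this model in the appendix of \cite{AK}. Let $R_i=b_i(B_N+\tau_iI_N)$.
\begin{enumerate}[a)]
\item If $\limsup N/n<1$ and the eigenvalues of all the $R_i$ lie in a fixed compact subset of $(0,\infty)$, then almost surely $\max_i\|S_{(i)}^{-1}\|\le C$ for large $n$.
\item If the matrices $Q_i$ have uniformly bounded norms and $Q_i$ is independent of $z_i=(s_i,w_i)$, then $\max_i\frac1n|z_i^*Q_iz_i-\tr Q_i|\to0$ almost surely.
\item If the $R_i$ are bounded and the conclusion of a) holds, then $\frac1n\tr\Theta(S^{-1}-T)\to0$ almost surely for bounded deterministic $\Theta$. Here $T=(\frac1n\sum_iR_i/(1+e_i))^{-1}$ and $e_i=\frac1n\tr R_iT$. This is the deterministic equivalent of \cite{WCDS} at the origin.
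\end{enumerate}
Choose $M$ with $\nu((1/M,M))>c$. Applying a) to the observations with $\tau_i\in(1/M,M)$ bounds all the $\|S_{(i)}^{-1}\|$, and hence $\gamma$ and $\chi$. Removing the $\lfloor N/2\rfloor$ observations with the largest textures leaves a matrix of bounded norm. So at least $N/2$ eigenvalues of $S$ are bounded, and $\gamma\ge1/C$. The bounds are uniform in $\vartheta$, since changing $\vartheta$ changes the weights by a factor at most two. Each matrix $S_{(i)}^{-1}-S^{-1}$ has rank one and bounded norm, so b) gives \eqref{eq:forms}. Finally, c) with $\Theta=B_N$ and $\Theta=I_N$ gives \eqref{eq:DE}.
\end{proof}

\begin{lemma}\label{l:calibration}
Let Assumptions \ref{a:regime}--\ref{a:signal} hold. From the data and $(\nu,\beta,\bar\beta)$, one can compute numbers $\hat\tau_i\ge0$ and a probability measure $\hat F$ on $\{0\}\cup[\beta,\bar\beta]$ such that, almost surely,
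\[
\max_i\frac{|\hat\tau_i-\tau_i|}{1+\tau_i}\to0\qquad\text{and}\qquad\hat F-F^{B_N}\to0\ \text{ weakly}.
\]
These statistics are unchanged when all the $y_i$ are multiplied by the same invertible matrix.
\end{lemma}

\begin{proof}
The construction uses the data only through the $\mathsf d_i$, which have the stated invariance. We may thus take $\Sigma_N=I_N$.

Since $\nu$ is not a point mass, there are two levels at which it has unique quantiles $t_1<t_2$. By \eqref{eq:forms}, the empirical quantiles of the $\mathsf d_i$ at these levels are $\chi+\gamma t_j+o(1)$. Solving these two linear equations and taking positive parts gives estimates $\hat\chi$ and $\hat\gamma$ with vanishing errors. Using $b_i=1$, we set $\hat\tau_i=\max(0,(\mathsf d_i-\hat\chi)/\hat\gamma)$. This proves the first claim.

Next take $b_i=1/(\tau_i+\vartheta)$. Replacing $\tau_i$ by $\hat\tau_i$ multiplies the weights, and hence the $\mathsf d_i$, by factors that tend uniformly to one. So the same quantile rule estimates the corresponding $\chi$ and $\gamma$. Define
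\[
\vartheta'=\frac{\vartheta+\chi}{1+\gamma},\qquad m=\int\frac{\nu(dt)}{t+\vartheta'},\qquad \zeta=\frac1m-\vartheta'>0 .
\]
Along a subsequence on which all these quantities converge and $F^{B_N}\to F$, equation \eqref{eq:DE} becomes
\begin{equation}\label{eq:stieltjes}
\frac{\gamma}{1+\gamma}=\frac cm\int\frac{F(d\lambda)}{\lambda+\zeta},\qquad
\frac{\chi}{1+\gamma}=\frac cm\int\frac{\lambda\,F(d\lambda)}{\lambda+\zeta}.
\end{equation}
The derivative of $\zeta$ with respect to $\vartheta'$ is $m^{-2}\int(t+\vartheta')^{-2}\nu(dt)-1$, which is positive because $\nu$ is not a point mass. So $\zeta$ determines $\vartheta'$, then $\gamma$ and $\chi$ by \eqref{eq:stieltjes}, and finally $\vartheta$. The values $\vartheta_k=1+1/k$, $k\ge1$, therefore give distinct limits $\zeta_k$ along a common subsequence. These limits lie in a compact subset of $(0,\infty)$.

For $\vartheta=\vartheta_k$, let $\hat\zeta_k$ and $\hat I_k$ be the plug-in estimates of $\zeta$ and of $\zeta m\gamma/(c(1+\gamma))$, the latter truncated to $[0,1]$. Let $\hat F$ minimize
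\[
\sum_{k\le n}2^{-k}\Big|\int\frac{\hat\zeta_k}{\lambda+\hat\zeta_k}\,F'(d\lambda)-\hat I_k\Big|
\]
over the probability measures $F'$ carried by $0$ and by a regular grid of $n$ points in $[\beta,\bar\beta]$. This is a linear program. Along the subsequence above, its value tends to zero by \eqref{eq:stieltjes}. Any limit point of $\hat F$ thus has the same Stieltjes transform as $F$ at all the points $-\zeta_k$. By analyticity, it equals $F$. Every subsequence has a further subsequence of this kind, and the second claim follows.
\end{proof}

\end{document}
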